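# Differentiated oligopolies with nonconvex costs and decreasing replies via trapping algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** Nash-Cournot markets with symmetric product differentiation, capacity bounds, lower semicontinuous costs and nonincreasing best replies are considered. Their Ky Fan inequalities need be neither convex nor monotone. A general algorithm is given, together with two concrete versions. If demands are smooth and marginal revenues strictly decrease in the rivals' supply, a deterministic version finds an $\varepsilon$-equilibrium from $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ best replies and profit values. A randomized version needs no smoothness and uses only $O(\varepsilon^{-2/3}\log^{4/3}(1/\varepsilon))$ best replies. For almost every value of a parameter, restarts produce a sequence that converges to a single global equilibrium. The outputs also nearly minimize a potential, and both exponents are optimal for this twofold task. The work between queries is polynomial when prices depend on the total production.

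**Keywords** Oligopoly · nonconvex costs · Ky Fan inequalities · best-reply potential · query complexity

## 1 Introduction

Economies of scale and product differentiation are common in markets with few firms, and both make Cournot equilibria harder to compute. Bigi and Passacantando (2017) combined concave quadratic costs with firm-specific linear demands and wrote the equilibrium conditions as Ky Fan inequalities. Their main theorem states that the cluster points of a descent algorithm are solutions whenever a suitable merit function exists. Gap and D-gap functions qualify under convexity and monotonicity assumptions. No rate is given.

Existence requires much less, since nonincreasing best replies are enough (Novshek, 1985; Kukushkin, 1994; Dubey et al, 2006). Algorithmic results in this generality are weaker. Nested bisection is fast but needs convex costs (Abolhassani et al, 2014). Best-reply dynamics approach equilibria under further conditions, such as unique replies or bounds on their slopes (Jensen, 2010; Kukushkin, 2015; Ghosh, 2026). With affine prices and concave costs, branching methods find global equilibria but may inspect exponentially many boxes (Muu et al, 2008; Muu and Quy, 2018). With affine prices and smooth nonconvex costs, Quoc and Muu (2011) reach an $\varepsilon$-stationary point, which need not be close to an equilibrium, in $O(\varepsilon^{-2})$ gradient iterations. Finally, one may tabulate all the replies on a grid, which takes $O(\varepsilon^{-1})$ replies per firm.

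This paper removes convexity and monotonicity from the convergence theorem for markets with nonincreasing replies and adds rates that are better than tabulation. Section 2 describes the model. Section 3 gives a general algorithm and its convergence. It then derives a deterministic version with exponent $1/2$, for smooth demands with strictly decreasing marginal revenues, and a randomized one with exponent $2/3$. Matching lower bounds are proved for algorithms that must also nearly minimize the potential. Section 4 treats prices that depend on the total production and makes the comparison with descent on merit functions. Nothing is claimed for Ky Fan inequalities that do not come from such markets.

Several tools are borrowed. The potential is the one of Dubey et al (2006), who build on work of Huang. Using function values to confine a stationary point goes back to Vavasis (1993) and Bubeck and Mikulincer (2020). The closest result is the bound $O(\varepsilon^{-1/2})$ of Hollender and Zampetakis (2023) for smooth functions on a square. The accumulated penalties follow the variational principle of Borwein and Preiss (1987), and the random quadrature follows Novak (1992). Here the dimension is arbitrary, the replies may jump, and the potential is nonsmooth and in general cannot be evaluated. These difficulties are handled by nets on the reply curves and by a reconstruction of the potential from the firms' gains or replies.

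## 2 Differentiated oligopolies with decreasing replies

Each of $n\ge2$ firms chooses a quantity $x_i\in[0,T_i]$. Set $C=\prod_i[0,T_i]$ and $T=\sum_iT_i$. The supply that competes with firm $i$ is
$$\sigma_i(x)=\zeta_i+\sum_{j\ne i}a_{ij}x_j\in[0,T],$$
where $a_{ij}=a_{ji}\in[0,1]$ measures the similarity of two products and $\zeta\in C$ is an outside supply. The market of interest has $\zeta=0$, and other values serve only in Corollary 1. The profit from a quantity $y$ against a supply $s$ is
$$\pi_i(y,s)=y\,p_i(y,s)-c_i(y),$$
with $p_i$ continuous on $[0,T_i]\times[0,T]$ and $c_i$ real-valued and lower semicontinuous. The equilibria are the points $x^*\in C$ such that
$$f(x^*,y):=\sum_i\big[\pi_i(x_i^*,\sigma_i(x^*))-\pi_i(y_i,\sigma_i(x^*))\big]\ge0\qquad\forall y\in C.\tag{KFI}$$
The following is assumed throughout.

- (H1) For each $i$ there is a nonincreasing $b_i:[0,T]\to[0,T_i]$ such that $b_i(s)$ maximizes $\pi_i(\cdot,s)$.

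The model of Bigi and Passacantando (2017) has $a_{ij}=1$, $p_i=m_i-d_i(y+s)$ and quadratic costs. With such demands (H1) holds for all costs (see Section 3.1). Write $b(t)=(b_1(t_1),\dots,b_n(t_n))$.

**Definition 1** A point $x$ is an *$\varepsilon$-equilibrium* if $x=b(t)$ for some $t\in[0,T]^n$ with $|t_i-\sigma_i(x)|\le\varepsilon$ for all $i$.

Thus every firm plays a globally optimal reply to an almost correct forecast. With the linear demands above, $x$ is an exact equilibrium once each $m_i$ is changed by at most $d_i\varepsilon$.

A *reply query* returns a value $b_i(s)$, which amounts to a one-dimensional global maximization. A *profit query* returns a value $\pi_i(y,s)$. Recall the gap function
$$\varphi_\alpha(x)=\sup\{-f(x,y)-\alpha\|y-x\|_2^2/2:\ y\in C\}.$$
One evaluation of $\varphi_0$ takes one reply query and two profit queries per firm. From now on $\|\cdot\|$ is the $\ell_1$ norm.

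Define the continuous functions
$$\rho_i(y)=\max_{s\in[0,T]}\int_0^s(b_i(s')-y)\,ds',\qquad \Phi(x)=\sum_{i<j}a_{ij}x_ix_j+\sum_i\big(\zeta_ix_i+\rho_i(x_i)\big).$$
By (H1), the maximum that defines $\rho_i(b_i(s))$ is attained at $s$. Hence
$$\rho_i(y)+sy\ \ge\ \int_0^sb_i\ =\ \rho_i(b_i(s))+s\,b_i(s).\tag{1}$$

**Lemma 1** *Let $G=\{0,\delta,2\delta,\dots,T\}$ and $X=b(G^n)$.*

*a) If $x,y\in C$ and $y_i=b_i(t_i)$ whenever $y_i\neq x_i$, then*
$$\Phi(y)-\Phi(x)\le\sum_i(\sigma_i(x)-t_i)(y_i-x_i)+\sum_{i<j}a_{ij}(y_i-x_i)(y_j-x_j).$$

*b) If $z$ minimizes over $X$ the sum of $\Phi$ and a $\nu$-Lipschitz function, then $z=b(t)$ for some $t\in G^n$ with $|t_i-\sigma_i(z)|\le\nu+\delta$ for all $i$.*

*c) $\min_X\Phi\le\min_C\Phi+\delta T$.*

*Proof* a) Expand the quadratic part of $\Phi$ and use (1) with $s=t_i$.

b) Among the points of $G$ with reply $z_i$, let $t_i$ be one nearest to $\sigma_i(z)$. Suppose $t_i>\sigma_i(z)+\nu+\delta$. Then $t_i-\delta\in G$ is nearer, so $y=b_i(t_i-\delta)>z_i$. By a), replacing $z_i$ with $y$ lowers $\Phi$ by more than $\nu(y-z_i)$, which contradicts minimality. The case $t_i<\sigma_i(z)-\nu-\delta$ is symmetric.

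c) Start from a minimizer over $C$. For $i=1,\dots,n$ in turn, replace $x_i$ with the reply to a grid point within $\delta$ of the current $\sigma_i(x)$. By a), this raises $\Phi$ by at most $\delta T_i$. $\square$

## 3 A general trapping algorithm

Fix $\varepsilon\in(0,T]$ and let $K$ be the least integer such that $\nu:=4^{-K}T\le\varepsilon/4$. Then $2\le 2^K<4\sqrt{T/\varepsilon}$. Set
$$\delta=\frac{2^{-K}\nu}{200n},\qquad r_k=4^{-k}T,\qquad \nu_k=2^{-k}\nu,\qquad \eta_k=\nu_kr_k,$$
and take $G$ and $X$ as in Lemma 1.

The reply curve of firm $i$ is parametrized by the strictly increasing function $w_i(t)=t-b_i(t)$, which satisfies
$$|w_i(v)-w_i(u)|=|v-u|+|b_i(v)-b_i(u)|.\tag{2}$$
For $u<v$ let
$$A_i(u,v)=\int_u^v(b_i(s)-b_i(v))\,ds,\qquad R_i(u,v)=(v-u)(b_i(u)-b_i(v)).$$
Then (1) and (2) give
$$\rho_i(b_i(v))-\rho_i(b_i(u))=A_i(u,v)+u\,(b_i(u)-b_i(v)),\tag{3}$$
$$0\le A_i(u,v)\le R_i(u,v)\le(w_i(v)-w_i(u))^2/4.\tag{4}$$
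Therefore, estimating $\Phi$ on a net reduces to estimating the areas $A_i$. The algorithm nearly minimizes such an estimate and then adds a small penalty, which confines the minimizers to a smaller region. It depends on meshes $h_k>0$ and on a rule for estimating areas.

---

**Trapping algorithm**

**Step 0.** Choose $x^0\in C$ and set $\Phi_1=\Phi$, $k=1$.

**Step 1.** For each $i$, split the closed interval with centre $\sigma_i(x^{k-1})-x_i^{k-1}$ and radius $6r_k$ into $N_k=\lceil12r_k/h_k\rceil$ disjoint subintervals of length at most $h_k$. The points of $G$ that $w_i$ maps into one subinterval form a *block*. Compute the set $U_i$ of *nodes*, that is, the first and last points of the nonempty blocks.

**Step 2.** Call two consecutive nodes $u<v$ an *inner pair* if they lie in one block. Compute an estimate $\hat A_i(u,v)$ for each inner pair, and set $\hat A_i=0$ for the other consecutive pairs. Define $\hat\rho_i$ on $U_i$ to be zero at the first node and to have the increments (3), with $\hat A_i$ in place of $A_i$.

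**Step 3.** For $u\in U=\prod_iU_i$, let $\hat\Phi_k(u)$ be $\Phi_k(b(u))$ with each $\rho_i(b_i(u_i))$ replaced by $\hat\rho_i(u_i)$. Call $u$ *consistent* if $|u_i-\sigma_i(b(u))|\le2\nu+nh_k$ for all $i$. Find $u^k\in U$ such that $\hat\Phi_k(u^k)\le\hat\Phi_k(u)+\eta_k/4$ for every consistent $u$.

**Step 4.** Set $x^k=b(u^k)$ and $\Phi_{k+1}=\Phi_k+\nu_k\|\cdot-x^k\|$. If $k<K$, increase $k$ by one and go to Step 1.

**Step 5.** Among the points of $G$ within $3\nu$ of $\sigma_i(x^K)$, let $\bar t_i$ be the nearest to $u_i^K$. Return $\bar x=b(\bar t)$.

---

Since $w_i$ is increasing, Step 1 takes $N_k+1$ bisections on $G$, that is, $O(N_k\log(nT/\varepsilon))$ reply queries per firm. Step 3 takes no queries. It can always be done by enumeration, at a cost exponential in $n$, and Section 4 does it in polynomial time when all $a_{ij}=1$. If a step cannot be executed, an arbitrary point of $C$ is returned. This does not happen when the following properties hold at every iteration.

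- (Q1) $h_k\le\bar h_k:=\min\{\sqrt{\eta_k}/(2n),\ \eta_k/(12n\nu)\}$.
- (Q2) For each firm, all the partial sums of $\hat A_i-A_i$ over the inner pairs, taken in increasing order, are at most $\eta_k/(16n)$ in absolute value.

Since $r_k/\nu_k=2^{2K-k}$, the meshes in (Q1) satisfy
$$\sum_{k=1}^K\frac{r_k}{\bar h_k}=\sum_{k=1}^K\max\{2n\,2^{K-k/2},\,12n\,2^k\}=O\big(n\sqrt{T/\varepsilon}\big).\tag{5}$$

**Theorem 1** *Suppose (H1), (Q1) and (Q2) hold. Then the trapping algorithm returns an $\varepsilon$-equilibrium $\bar x$ such that*
$$\Phi(\bar x)\le\min_C\Phi+\varepsilon T.\tag{6}$$

*Proof* Every function $\Phi_k-\Phi$ is $\nu$-Lipschitz and takes values in $[0,\nu T]$. By Lemma 1 b), any minimizer $z$ of $\Phi_k$ over $X$ has the form
$$z=b(t),\qquad t\in G^n,\qquad|t_i-\sigma_i(z)|\le2\nu.\tag{7}$$
The claim is that, for $k=1,\dots,K+1$, every such minimizer satisfies
$$\|z-x^{k-1}\|\le r_{k-1}.\tag{8}$$
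This is true for $k=1$ as $r_0=T$. Assume it for some $k\le K$, and take $z$ and $t$ as in (7). Since $\sigma_i$ does not depend on $x_i$ and $a_{ij}\le1$,
$$|w_i(t_i)-\sigma_i(x^{k-1})+x_i^{k-1}|\le2\nu+\|z-x^{k-1}\|\le6r_k.$$
Hence $t_i$ lies in a block. Let $u_i$ be a node of that block and $y=b(u)$. By (2), $|u_i-t_i|+|y_i-z_i|\le h_k$, so $u$ is consistent. Lemma 1 a) and (Q1) give
$$\Phi_k(y)-\Phi_k(z)\le n(2\nu+h_k)h_k+\tbinom n2h_k^2+n\nu h_k\le3n\nu h_k+n^2h_k^2\le\eta_k/2.$$

Consecutive nodes that do not form an inner pair are adjacent in $G$. By (2), their areas add up to at most $12r_k\delta\le\eta_k/(16n)$ for each firm. Together with (Q2), this shows that $\hat\Phi_k$ differs from $\Phi_k\circ b$ on $U$ by a constant plus an error of at most $\eta_k/8$. Step 3 therefore yields
$$\Phi_k(x^k)\le\Phi_k(y)+\eta_k/2\le\min_X\Phi_k+\eta_k.$$
If $z'$ minimizes $\Phi_{k+1}$ over $X$, then $\Phi_{k+1}(z')\le\Phi_{k+1}(x^k)=\Phi_k(x^k)$. It follows that
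$$\nu_k\|z'-x^k\|\le\Phi_k(x^k)-\Phi_k(z')\le\nu_kr_k,$$
which is (8) for $k+1$.

Now let $z=b(t)$ minimize $\Phi_{K+1}$ over $X$, as in (7). Then $\|z-x^K\|\le r_K=\nu$ and $|t_i-\sigma_i(x^K)|\le3\nu$. Thus $\bar t_i$ lies between $u_i^K$ and $t_i$, and $\bar x_i$ lies between $x_i^K$ and $z_i$. In particular $\|\bar x-x^K\|\le\nu$, so $|\bar t_i-\sigma_i(\bar x)|\le4\nu\le\varepsilon$ and $\bar x$ is an $\varepsilon$-equilibrium.

Likewise $\|\bar x-z\|\le\nu$ and $|\bar t_i-\sigma_i(z)|\le4\nu$. Lemma 1 a) and c) give
$$\Phi(\bar x)\le\Phi(z)+5\nu^2\le\min_C\Phi+\delta T+\nu T+5\nu^2.$$
This implies (6), since $\delta\le\nu\le\varepsilon/4\le T/4$. $\square$

Restarts with a vanishing outside supply select one equilibrium, as in Tikhonov regularization.

**Corollary 1** *Consider a market with $\zeta=0$ satisfying (H1), and fix $v\in C$. For $m\ge1$, let $y^m$ be the output of the algorithm for the outside supply $2^{-m}v$ and the tolerance $2^{-m}T/m$. Suppose (Q1) and (Q2) hold in all but finitely many runs. Then $y^m$ is a $2^{1-m}T$-equilibrium for large $m$, and every cluster point of $\{y^m\}$ solves (KFI). For almost every $v$ the whole sequence converges.*

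*Proof* The first statement follows from Theorem 1. Write $y^m=b(t^m)$ accordingly. The function $\pi_i$ is upper semicontinuous, and it is continuous in $s$. Hence the inequalities $\pi_i(y_i^m,t_i^m)\ge\pi_i(y,t_i^m)$ pass to the limit along convergent subsequences, and cluster points are equilibria.

Let $\Phi$ be the potential for $\zeta=0$ and $X^*$ its compact set of minimizers over $C$. By (6), for large $m$ any $x^*\in X^*$ satisfies
$$0\le\Phi(y^m)-\Phi(x^*)\le2^{-m}\big(\langle v,x^*-y^m\rangle+T^2/m\big).$$
So every cluster point lies in $X^*$ and minimizes $\langle v,\cdot\rangle$ there. Each such minimizer is a supergradient at $v$ of the concave function $v\mapsto\min_{x\in X^*}\langle v,x\rangle$. This function is differentiable almost everywhere, so the minimizer is unique for almost every $v$. $\square$

It remains to obtain (Q2) with few queries. The crude bound (4) would require about $T/\varepsilon$ blocks, which is no better than tabulation. The next two subsections give sharper estimates.

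### 3.1 Gap values

The first estimate uses the gains of a firm from a unilateral deviation, which are the terms of the gap function. It requires a strict form of the condition of Novshek (1985), which concerns the demands only.

- (H2) The revenues $y\,p_i(y,s)$ are twice continuously differentiable on $[0,T_i]\times[0,T]$. The functions $\beta_i=-\partial_y\partial_s(y\,p_i)$ are $L$-Lipschitz and satisfy $0<\kappa\le\beta_i\le\bar\beta$.

For $y'<y$ and $u<v$ the costs cancel in
$$[\pi_i(y,u)-\pi_i(y',u)]+[\pi_i(y',v)-\pi_i(y,v)]=\int_u^v\!\!\int_{y'}^y\beta_i>0.\tag{9}$$
Hence $y'$ cannot be optimal at $u$ while $y$ is optimal at $v$. So (H2) implies (H1) for every selection of best replies.

Given an inner pair $u<v$, put $y=b_i(u)$ and $y'=b_i(v)$. If $y=y'$, set $\hat A_i=0$. Otherwise let $g$ and $g'$ be the two brackets in (9), and set
$$\hat A_i(u,v)=R_i(u,v)\,\frac{g}{g+g'}.\tag{10}$$

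**Theorem 2** *Suppose (H2) holds. Let $M=\sqrt{1+2LT/\kappa}$, and run the trapping algorithm with $h_k=\bar h_k/M$ and the estimates (10).*

*a) It returns an $\varepsilon$-equilibrium $\bar x$ satisfying (6) after*
$$O\big(Mn\sqrt{T/\varepsilon}\,\log(nT/\varepsilon)\big)$$
*reply and profit queries per firm. The implied constant is absolute.*

*b) $\varphi_0(\bar x)\le\bar\beta T\varepsilon$.*

*c) If all the functions $\pi_i(y,s)+\tau y^2/2$ are concave in $y$ for some $\tau\ge0$, and $\alpha>-\tau$, then $\varphi_\alpha(\bar x)\le n\bar\beta^2\varepsilon^2/(2(\alpha+\tau))$.*

*Proof* a) Consider an inner pair with $y>y'$. The function $D(s)=\max\pi_i(\cdot,s)-\pi_i(y',s)$ is Lipschitz, with $D(u)=g$ and $D(v)=0$. At each $s$ it is touched from below by the smooth function $\pi_i(b_i(s),\cdot)-\pi_i(y',\cdot)$. Therefore $D'(s)=-\int_{y'}^{b_i(s)}\beta_i(\xi,s)\,d\xi$ almost everywhere, and
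$$g=\int_u^v\!\!\int_{y'}^{b_i(s)}\beta_i(\xi,s)\,d\xi\,ds.$$
Thus $g$ is the integral of $\beta_i$ over a subset of area $A_i$ of the rectangle $[y',y]\times[u,v]$. By (9), $\hat A_i$ equals $g$ divided by the mean of $\beta_i$ over this rectangle.

Let $\Delta=w_i(v)-w_i(u)\le h_k$. On the rectangle, $\beta_i$ differs from its mean by at most $L\Delta$. By (4),
$$|\hat A_i-A_i|\le A_iL\Delta/\kappa\le L\Delta^3/(4\kappa).$$
The numbers $\Delta$ add up to at most $12r_k\le3T$. So the total error for one firm is at most
$$\frac{3LT}{4\kappa}h_k^2\le\frac{3LT}{4\kappa M^2}\cdot\frac{\eta_k}{4n^2}\le\frac{3\eta_k}{32n^2}\le\frac{\eta_k}{16n}.$$
Hence (Q2) holds and Theorem 1 applies. Each inner pair takes four profit queries, and the count follows from (5).

b), c) By (9), every $y\in[0,T_i]$ satisfies
$$\pi_i(y,\sigma_i(\bar x))-\pi_i(\bar x_i,\sigma_i(\bar x))\le\pi_i(y,\bar t_i)-\pi_i(\bar x_i,\bar t_i)+\bar\beta\varepsilon|y-\bar x_i|.$$
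The difference of profits on the right is nonpositive, which gives b). Under the assumption of c) it is at most $-\tau(y-\bar x_i)^2/2$. Subtracting $\alpha(y-\bar x_i)^2/2$, maximizing over $y$ and summing over $i$ gives c). $\square$

For a fixed market, the first $m$ runs in Corollary 1 take $O(2^{m/2}m^{3/2})$ queries. Therefore, after $N$ queries the latest output is an $O(N^{-2}\log^3N)$-equilibrium. Under the concavity assumption of c), its gap value is $O(N^{-4}\log^6N)$, and no monotonicity is required. Linear demands have $\beta_i=d_i$ and $M=1$.

### 3.2 Sampled replies

The second estimate needs neither profit values nor (H2). For each inner pair, draw $s$ uniformly from $[u,v]$, independently of all other draws, and set
$$\hat A_i(u,v)=(v-u)\,(b_i(s)-b_i(v)).\tag{11}$$

**Theorem 3** *Suppose (H1) holds and let $\omega\in(0,1)$. Run the trapping algorithm with the estimates (11) and*
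$$h_k=\min\Big\{\bar h_k,\ \Big(\frac{\eta_k^2}{128\,n^2r_k\ln(2^{k+1}n/\omega)}\Big)^{1/3}\Big\}.$$
*It makes no profit queries and*
$$O\big(n\,(T/\varepsilon)^{2/3}\log^{4/3}(nT/(\varepsilon\omega))\big)$$
*reply queries per firm. With probability at least $1-\omega$, it returns an $\varepsilon$-equilibrium satisfying (6).*

*Proof* Fix $i$ and $k$, and condition on the earlier iterations. The estimates (11) are independent, have means $A_i$ and lie in $[0,R_i]$. By (4), the sum of $R_i^2$ over the inner pairs is at most $12r_kh_k^3/16\le r_kh_k^3$. The maximal form of the inequality of Hoeffding (1963) bounds the probability that (Q2) fails by
$$2\exp\Big(-\frac{2(\eta_k/16n)^2}{r_kh_k^3}\Big)\le\frac{\omega}{2^kn}.$$
These bounds add up to less than $\omega$, so Theorem 1 gives the statement on the output.

When $h_k<\bar h_k$,
$$r_k/h_k=\big(128\,n^2\ln(2^{k+1}n/\omega)\big)^{1/3}\,2^{(4K-2k)/3}.$$
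The sum of these terms is $O((nT/\varepsilon)^{2/3}\log^{1/3}(n/\omega))$. Adding (5) and multiplying by the cost of a bisection gives the count. $\square$

With $\omega=2^{-m}$ in run $m$, the Borel-Cantelli lemma shows that Corollary 1 applies almost surely.

### 3.3 Optimality of the exponents

Neither exponent can be lowered as long as (6) is required.

**Theorem 4** *Consider duopolies with $T_1=T_2=1$, $a_{12}=1$, $\zeta=0$, $p_i=3-y-s$, increasing concave costs and strongly concave profits. Suppose an algorithm achieves (6) with probability at least $2/3$ on each of them. In the worst case it needs*

*a) $\Omega(\varepsilon^{-1/2})$ queries, if it may use reply and profit queries;*

*b) $\Omega(\varepsilon^{-2/3})$ queries, if it uses reply queries only.*

*Proof* Let $e:[0,1]\to\mathbb R$ have a $\frac12$-Lipschitz derivative, with $e(0)=e'(0)=e'(1)=0$. Set $b_1(s)=1-s+e'(s)$ and $b_2(s)=1-s$ on $[0,1]$, and $b_1=b_2=0$ on $[1,2]$. By (1), these are the best replies for the costs
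$$c_i(y)=3y-y^2+\rho_i(y)-\rho_i(0).$$
On $(0,1)$ the derivative $\rho_i'=-b_i^{-1}$ has slopes in $[2/3,2]$, and $c_i'(1)=1$. So the market belongs to the class. By (1) again, $\min_{x_1}\Phi(x_1,s)=\frac12+e(s)$. Hence (6) implies
$$e(\bar x_2)\le\min e+2\varepsilon.\tag{12}$$
Divide $[0,1]$ into $m$ equal cells.

a) Take the largest $m$ with $64\varepsilon m^2<1$. Choose a cell uniformly at random, and let $e$ vanish outside it and have minimum $-1/(32m^2)$. By (12), $\bar x_2$ must lie in the interior of this cell. The value $b_1(s)$ differs from its value for $e=0$ only if $s$ is in that interior, and $\pi_1(y,s)$ only if $1-y$ is. Thus each query tests at most one cell, and $q$ queries succeed with probability at most $(q+1)/m$.

b) Take the largest $m$ with $16\varepsilon m^{3/2}\le1$, and assume $m\ge10^4$. On cell $j$, let $e'$ be $\xi_j$ times the tent function of height $1/(4m)$. The signs $\xi_j$ are independent with mean $50\chi/\sqrt m$, where $\chi=\pm1$ is uniform and unknown. By Kolmogorov's inequality, with probability at least $0.99$,
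$$|8m^2e(s)-50\chi\sqrt m\,s|\le10\sqrt m+2\le11\sqrt m\qquad\forall s\in[0,1].$$
In this event (12) forces $\bar x_2\le12/50$ if $\chi=1$, and $\bar x_2\ge27/50$ if $\chi=-1$. The algorithm therefore identifies $\chi$ with probability at least $0.65$. Each query reveals at most one sign, and the two laws of a sign have Kullback-Leibler divergence $O(1/m)$. By the chain rule and Pinsker's inequality, $\Omega(m)$ queries are needed. $\square$

These bounds use (6) in an essential way. The best exponents for finding an arbitrary $\varepsilon$-equilibrium are not determined here.

## 4 Prices that depend on the total production

If all $a_{ij}=1$, Step 3 reduces to a standard knapsack recursion. Rounding is counted as an arithmetic operation.

**Theorem 5** *Suppose (H2) holds and $a_{ij}=1$ for all $i\ne j$. Then the algorithm of Theorem 2 can be run with $O(Mn^5T/\varepsilon)$ arithmetic operations.*

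*Proof* With $y=b(u)$ and $S=\sum_iy_i$, one has $\hat\Phi_k(u)=S^2/2+\sum_iH_i(u_i)$ for known functions $H_i$. Let $\theta=\sqrt{\eta_k}/(2n)\ge h_k$. Round each $y_i$ down to a multiple of $\theta$, and let $\lambda=\lambda(u)$ be the sum of the rounded values. As $0\le S-\lambda\le n\theta$, the function
$$F(u)=\sum_i\big(H_i(u_i)+\lambda y_i\big)-\lambda^2/2=\hat\Phi_k(u)-(S-\lambda)^2/2$$
is within $\eta_k/8$ of $\hat\Phi_k(u)$. Moreover, every consistent $u$ satisfies
$$|u_i+b_i(u_i)-\zeta_i-\lambda|\le2\nu+2n\theta\qquad\forall i.\tag{13}$$
It is therefore enough to minimize $F$ subject to (13).

For fixed $\lambda$, the objective is separable, (13) only discards nodes, and the rounded outputs must add up to $\lambda$. Dynamic programming over the firms solves this problem, with the $O(nr_k/\theta)$ possible partial sums as states. There are at most $2nN_k$ nodes, and each satisfies (13) for $O(n+\nu/\theta)$ values of $\lambda$. Since $r_k/\theta=2n\,2^{K-k/2}$ and $\nu r_k/\theta^2=4n^22^k$, iteration $k$ costs
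$$O\big(nN_k\,(n+\nu/\theta)\,nr_k/\theta\big)=O(n^42^KN_k)$$
operations, which also covers the other steps. Summing over $k$ with (5) gives the bound. $\square$

Theorems 2 and 5 and Corollary 1 apply to every market of Bigi and Passacantando (2017), and they still apply when the quadratic costs are replaced by arbitrary lower semicontinuous ones. Two duopolies of that model, both with $T_1=T_2=1$ and costs $\ell_iy+q_iy^2$, show where the descent scheme falls short.

First, take $q_i=-d_i/2$, $m_1-\ell_1=d_1(1+2\varepsilon)$ and $m_2-\ell_2=d_2(1-2\varepsilon)$, with $\varepsilon<1/2$. The replies are $1\pm2\varepsilon-s$, truncated to $[0,1]$. A point $(\xi,1-\xi)$ with $\xi<1$ is not an $\varepsilon$-equilibrium, and the direction of the gap algorithm with $\alpha=0$ at this point is $\min\{2\varepsilon,1-\xi\}(1,-1)$. From $(0,1)$, any choice of stepsizes in $(0,1]$ thus takes at least $1/(2\varepsilon)$ iterations.

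Second, take $(m_i,d_i,\ell_i,q_i)$ equal to $(9,4,6,-3)$ and $(18,8,12,-6)$. Both replies are $3/2-2s$, truncated to $[0,1]$, and the equilibria are exactly $(1,0)$, $(1/2,1/2)$ and $(0,1)$. The following mountain-pass argument shows that no merit function satisfies the assumptions of the descent theorem in this market.

**Proposition 1** *Let $\psi$ be continuously differentiable and nonnegative on a closed convex set $Y$, with bounded sublevel sets in $Y$. Let $d$ be a continuous map such that $x+d(x)\in Y$ and $\langle\nabla\psi(x),d(x)\rangle<0$ whenever $x\in Y$ and $\psi(x)>0$. Then the set of zeros of $\psi$ in $Y$ is connected.*

*Proof* Fix two zeros, and minimize $\max_\Gamma\psi$ over the compact connected sets $\Gamma\subseteq Y$ that contain both. The minimum $c$ is attained, because sublevel sets are compact and Hausdorff limits of compact connected sets are connected.

Suppose $c>0$ and let $\Gamma$ be optimal. For small $t>0$, the map $x\mapsto x+t\psi(x)d(x)$ sends $\Gamma$ into $Y$ and fixes both zeros. It lowers $\psi$ on the compact part of $\Gamma$ where $\psi\ge c/2$, and it keeps $\psi$ below $c$ on the rest. This contradicts the optimality of $\Gamma$. Hence $c=0$, and the two zeros are joined by a connected set of zeros. $\square$
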